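# ON THE EXACT DELAY OF GRADIENT METHODS RELATIVE TO THE CONJUGATE-GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a strictly convex quadratic problem, the conjugate-gradient method chooses all zeros of its residual polynomial anew at each iteration, whereas a gradient method keeps every zero it has chosen. We determine exactly what this restriction costs. Let the eigenvalues lie in a known finite union $\Sigma$ of compact intervals of positive length. In exact arithmetic, the best asymptotic ratio between the iteration counts of a deterministic gradient method and the conjugate-gradient method, in the worst case over problems and tolerances, is $1+\sqrt{\chi(\Sigma)}$. Here $\chi(\Sigma)$ is the value of an extremal problem for polynomials with a multiple zero. We evaluate it for one interval, and asymptotically for two intervals separated by a wide gap. The two ends of the spectrum play different roles. A single method, given only an upper eigenvalue bound, attains the optimal ratio for every lower bound. A method given only a lower bound cannot even attain the optimal order in the condition number.

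**Key words.** conjugate-gradient method, gradient method, ill-conditioning, Ritz values, incomplete polynomials

**AMS subject classifications.** 65F10, 65K05, 41A10

## 1. Introduction

Let $H$ be a symmetric positive definite $n\times n$ matrix, let $c\neq0$, and consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad \tfrac12x^THx+c^Tx, \tag{1.1}$$

with solution $x^*$ and starting point $x^{(0)}=0$. Write $\xi=x-x^*$. The conjugate-gradient method of Hestenes and Stiefel [9] produces errors $P(H)\xi^{(0)}$, where $P$ is a polynomial with $P(0)=1$. So does every gradient method, and its step lengths are the reciprocals of the zeros of $P$.

Forsgren [6] compares the conjugate-gradient and steepest-descent methods in terms of these zeros. The former optimizes all of them at every iteration, while the latter appends one and leaves the others in place. He also shows that small eigenvalues below a wide gap hardly affect the conjugate-gradient iterates until the large ones have been dealt with. This suggests two questions. If zeros may never be moved, but are otherwise chosen as well as possible, exactly how many iterations are lost for a given distribution of large and small eigenvalues? And can such a method be prepared for small eigenvalues without being slowed down when there are none?

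Much is known about step lengths for (1.1). Young [19] showed that Chebyshev steps attain the worst-case bound of the conjugate-gradient method on an interval, and Kelner et al. [10] combine long and short steps for several separated intervals. For a given problem and iteration, suitable steps reproduce the conjugate-gradient iterate, see, e.g., Agarwal, Goel and Zhang [1, Theorem 15], but these steps change with the iteration. Steps based on Ritz values are studied by Barzilai and Borwein [2], Fletcher [5] and Gu [8]. For problem-by-problem optimality with momentum, see Goujaud, Taylor and Dieuleveut [7]. These results do not determine how closely one gradient method can follow the conjugate-gradient method on every problem and at every tolerance.

We show that for deterministic methods in exact arithmetic, with eigenvalues in a finite union $\Sigma$ of compact intervals of positive length, the optimal asymptotic ratio of iteration counts is

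$$D(\Sigma)=1+\sqrt{\chi(\Sigma)}. \tag{1.2}$$

The number $\chi(\Sigma)$ is the degree needed, per unwanted zero, to complete a polynomial to one that is bounded by one on $\Sigma$. For an interval with condition number $\kappa$, the ratio is given by a scalar equation. It equals $2$ for $\kappa\le2$ and is asymptotic to $0.814\ldots\kappa^{1/4}$. For two intervals of fixed relative widths, separated by a factor $1/\epsilon$, it is asymptotic to an explicit multiple of $\sqrt{\log(1/\epsilon)}$. We also show that one method is optimal simultaneously for $\Sigma$ and for the sets obtained by removing its lower part. The corresponding statement for the upper part is false.

Section 2 gives the definitions. Section 3 treats polynomials with unwanted zeros, and Section 4 shows how the same zeros can serve several iterations. The main results are proved in Section 5. In Section 6 we evaluate $\chi$, and Section 7 contains a summary.

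## 2. Background

Let $\lambda_i$ be the eigenvalues of $H$, and let $\xi_i^{(0)}$ be the components of $\xi^{(0)}$ in an orthonormal eigenvector basis. The measure

$$\mu=\sum_{i=1}^n\lambda_i^2(\xi_i^{(0)})^2\delta_{\lambda_i}$$

has moments $\int\lambda^l\,d\mu=c^TH^lc$. Let $\mathcal R_k$ be the set of real polynomials of degree at most $k$ with $P(0)=1$. We call these *residual polynomials*. The objective value at the error $P(H)\xi^{(0)}$ exceeds the optimal value by

$$f(P)=\tfrac12\int P(\lambda)^2\lambda^{-1}\,d\mu .$$

After $k$ iterations, the conjugate-gradient method attains $f_k=\min_{P\in\mathcal R_k}f(P)$. We write $\|P\|_\Sigma=\sup_{\lambda\in\Sigma}|P(\lambda)|$.

We need some standard facts about the $N$-point Gauss rule for $\mu$, see, e.g., [12, 18]. If $\mu$ has fewer than $N$ atoms, the rule is taken to be $\mu$ itself. The rule has positive weights $w_l$, is exact for degrees up to $2N-1$, and is determined by the corresponding moments. Its nodes $\zeta_l$, the *Ritz values of order $N$*, lie in the convex hull of the atoms. An open interval without atoms contains at most one node, and the smallest node is nonincreasing in $N$.

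Let $Q=\prod_l(1-\lambda/\zeta_l)$. For $P\in\mathcal R_N$, the rule integrates $(P^2-Q^2)/\lambda$ exactly. It follows that $f(Q)=f_N$ and

$$f(P)=f_N+\tilde f(P),\qquad \tilde f(P)=\sum_l\frac{w_l}{2\zeta_l}P(\zeta_l)^2,\qquad P\in\mathcal R_N. \tag{2.1}$$

A *gradient method* $\mathcal M$ is a deterministic rule that chooses $\alpha_t\in\mathbb R$ as a function of $c,Hc,\dots,H^tc$ and sets

$$x^{(t)}=x^{(t-1)}-\alpha_t(Hx^{(t-1)}+c),\qquad t=1,2,\dots$$

The rule may thus use all previous gradients and an exact linesearch. Its residual polynomial is $P_t=\prod_{l\le t}(1-\alpha_l\lambda)$.

A *spectral set* is a finite union of compact intervals of positive length in $(0,\infty)$. The *delay* $D(\mathcal M,\Sigma)$ is the infimum of the numbers $D$ for which there is a constant $C$ such that

$$\min_{t\le Dk+C}f(P_t)\le f_k \tag{2.2}$$

for all $k$ and all problems, of any dimension, with eigenvalues in $\Sigma$. Equivalently, every tolerance that the conjugate-gradient method reaches in $k$ iterations is reached by $\mathcal M$ within $Dk+C$ iterations. This is a competitive ratio in the sense of Sleator and Tarjan [17]. We put $D(\Sigma)=\inf_{\mathcal M}D(\mathcal M,\Sigma)$.

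To see what is at stake, take the first example of [6], with eigenvalues $2,1.5,1,0.1,0.01$ and all $\xi_i^{(0)}=1$. The first conjugate-gradient polynomial has its zero near $1.705$, and the fourth has a zero near $0.099$. Neither is a zero of the fifth polynomial, which solves the problem. Keeping the first of these zeros is harmless, since its factor reduces every component. Keeping the second multiplies the first component by about $-19$, and further steps are needed to undo this growth.

## 3. Properties of polynomials with unwanted zeros

Let $\Sigma\subset(0,\infty)$ be compact and let $z\in\Sigma$. A residual polynomial $F=(1-\lambda/z)^jA$, with $j\ge1$, is *admissible* for $(z,\Sigma)$ if $\|F\|_\Sigma\le1$. Define

$$\chi(z,\Sigma)=\inf\frac{\deg F}{j},\qquad \chi(\Sigma)=\sup_{z\in\Sigma}\chi(z,\Sigma), \tag{3.1}$$

where the infimum is over all such $j$ and $F$.

These numbers are invariant under scaling of $\lambda$. If $\Sigma\subset[\sigma,1]$ and $(1-\sigma)^m\le\sigma$, then $(1-\lambda/z)(1-\lambda)^m$ is admissible. Hence $1\le\chi(\Sigma)<\infty$.

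The first lemma shows that the cost of a zero does not depend on the eigenvalues below it.

**Lemma 3.1.** *Let $\Sigma\subset(0,\infty)$ be compact, let $z\in\Sigma$, and let $\beta=\max\Sigma$.*

*(a) It holds that $\chi(z,\Sigma)=\chi(z,\Sigma\cap[z,\beta])$. The infimum in (3.1) may be restricted to polynomials whose zeros all lie in $[z,\beta]$. For these, $|F|\le1$ and $|A|\le1$ on $[0,z]\cup\Sigma$.*

*(b) If $2z\ge\beta$, then $1-\lambda/z$ is admissible and $\chi(z,\Sigma)=1$. If $\Sigma$ contains an interval of positive length to the right of $2z$, then $\chi(z,\Sigma)>1$.*

**Proof.** Let $F$ be admissible for $(z,\Sigma\cap[z,\beta])$, and write $A$ as a product of factors $1-\alpha\lambda$ with $\alpha\in\mathbb C$. Replace each $\alpha$ by the nearest point of $[1/\beta,1/z]$. For $\lambda\in[z,\beta]$, this does not increase $|1-\alpha\lambda|=\lambda|1/\lambda-\alpha|$. Every factor of the new $F$ has modulus at most one on $[0,2z]$, and $|A|\le|F|$ for $\lambda\ge2z$. This proves (a).

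The first claim of (b) is immediate. For the second, scale so that $\beta=1$, and take an interval $I\subset\Sigma$ of positive length on which $|1-\lambda/z|\ge\rho>1$. If $A$ has $d$ zeros, all in $[z,1]$, its leading coefficient has modulus at least one. Chebyshev's bound then gives $\|A\|_I\ge(|I|/4)^d$. Admissibility implies $\rho^j(|I|/4)^d\le1$, so $d/j$ is bounded away from zero. ∎

In what follows, $\Omega$ denotes a finite union of intervals of positive length that is relatively closed in $(0,1]$ and contains $1$. The case $\Omega=(0,1]$ is allowed. We write $\Omega_\sigma=\Omega\cap[\sigma,1]$. By Lemma 3.1(a), $\chi(\Omega_\sigma)$ is nonincreasing in $\sigma$. Let $G$ be the number of intervals of $\Omega$.

The next lemma shows that distinct zeros cost no more than coinciding ones, up to a subexponential factor.

**Lemma 3.2.** *For each $K>1$ there is a function $\eta_K(p)\ge0$, with $\eta_K(p)=o(p)$, such that the following holds. Let $1/K\le\sigma\le1$, and let $W$ be a residual polynomial of degree $p$ with all zeros in $[\sigma,1]$ and at most $G$ of them outside $\Omega$. Then there is a residual polynomial $A$, with all zeros in $[\sigma,1]$, such that*

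$$\deg A\le(\chi(\Omega_\sigma)-1)p,\qquad \|A\|_\Omega\le1,\qquad \|WA\|_\Omega\le e^{\eta_K(p)} .$$

**Proof.** Fix $\delta>0$. Write $\Omega_{1/K}$ as a finite union of compact intervals, possibly single points, on each of which $1/\lambda$ varies by at most $\delta$. For the right endpoint $z$ of each interval, choose a polynomial $(1-\lambda/z)^{j_z}A_z$ as in Lemma 3.1(a), admissible for $(z,\Omega_{1/K})$, with

$$\deg A_z\le(1+\delta)\bigl(\chi(z,\Omega_{1/K})-1\bigr)j_z .$$

This is possible by Lemma 3.1(b), with $A_z=1$ if $z\ge1/2$.

For $y$ in the interval ending at $z$ and $\lambda\in\Omega$,

$$|1-\lambda/y|\,|A_z|^{1/j_z}\le|1-\lambda/z|\,|A_z|^{1/j_z}+\delta|A_z|^{1/j_z}\le1+\delta. \tag{3.2}$$

Assign each zero of $W$ in $\Omega$ to an interval containing it. Form disjoint groups, each consisting of $j_z$ zeros assigned to one interval. Continue for as long as this is possible with at most $p/(1+\delta)$ grouped zeros in total. At most $\delta p+J$ zeros remain, where $J=G+\sum_zj_z$ is independent of $W$, $p$ and $\sigma$.

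Let $A$ be the product of one $A_z$ for each group. Every endpoint used satisfies $z\ge\sigma$, so that $\chi(z,\Omega_{1/K})\le\chi(\Omega_\sigma)$. This gives the claims on the zeros, degree and norm of $A$. Each ungrouped factor is bounded by $K$ on $\Omega$, and (3.2) gives

$$\|WA\|_\Omega\le(1+\delta)^pK^{\delta p+J}.$$

Let $\eta_K(p)$ be the infimum over $\delta$ of the logarithm of this bound. Then $\eta_K(p)=o(p)$. ∎

## 4. A nested choice of zeros

For $U\in\mathcal R_k$, let

$$\phi_k(U)=\min\{f(P):P\in\mathcal R_k,\ U\text{ divides }P\}.$$

This is the best value of degree $k$ that remains available once the zeros of $U$ are fixed. In particular, $\phi_k(1)=f_k$. We need one list of new zeros that is nearly optimal for several pairs $(U,k)$.

For an $m$-dimensional subspace $V$ of a Euclidean coordinate space, with basis matrix $B$, define a probability distribution on the $m$-element sets $Y$ of row indices by

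$$\mathbb P_V(Y)=\det(B_Y)^2/\det(B^TB).$$

We use the domination theorem of Lyons [13, Theorem 6.2] in its coupling form: *if $V_1\subset\dots\subset V_M$, then there are random sets $Y_1\subset\dots\subset Y_M$ such that $Y_i$ has distribution $\mathbb P_{V_i}$ for each $i$.* Shah and Urschel [16] use this coupling to order the pivots in Gaussian elimination. The expectation bound (4.2) below is the usual one for volume sampling, see [3, 4].

**Lemma 4.1.** *Let $k_1\le\dots\le k_M\le N$. Let $U_1,\dots,U_M$ be residual polynomials such that $U_{i+1}$ divides $U_i$ and $m_i=k_i-\deg U_i\ge1$. Then there is a sequence $z_1,z_2,\dots$, consisting of the Ritz values of order $N$ in some order followed by ones, such that*

$$f\Bigl(U_i\prod_{l=1}^{m_i}(1-\lambda/z_l)\Bigr)\le M(N+1)\,\phi_{k_i}(U_i),\qquad i=1,\dots,M. \tag{4.1}$$

*The sequence can be determined from the $U_i$, the $k_i$ and the Gauss rule.*

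**Proof.** Represent a polynomial $P$ by the vector with entries $(w_l/(2\zeta_l))^{1/2}P(\zeta_l)$, whose squared norm is $\tilde f(P)$. Let $V_i$ be the space of vectors that represent multiples of $\lambda U_i$ of degree at most $k_i$. The assumptions give $V_1\subset\dots\subset V_M$. Take coupled sets $Y_i$ as above. List the nodes indexed by $Y_1$, then those indexed by $Y_2\setminus Y_1$, and so on, followed by the remaining nodes and by ones. Let $R_i$ be the polynomial on the left-hand side of (4.1), and put $\tilde\phi_i=\phi_{k_i}(U_i)-f_N$.

Suppose first that $U_i$ is nonzero at fewer than $m_i$ nodes. Then $V_i$ is the coordinate subspace of these nodes, $Y_i$ contains all of them, and $\tilde f(R_i)=0$.

Otherwise, let $b$ represent $U_i$, and let the columns of $B$ represent $\lambda U_i,\dots,\lambda^{m_i}U_i$. Then $B$ has full column rank, and $\tilde\phi_i=\min_y\|b-By\|^2$ by (2.1). If $Y_i=Y$, then $R_i$ is represented by $b-BB_Y^{-1}b_Y$. The entries of this vector vanish on $Y$, and entry $l\notin Y$ equals $\pm\det[B\ b]_{Y\cup\{l\}}/\det B_Y$. The Cauchy–Binet formula gives

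$$\mathbb E\,\tilde f(R_i)\le(m_i+1)\frac{\det([B\ b]^T[B\ b])}{\det(B^TB)}=(m_i+1)\tilde\phi_i. \tag{4.2}$$

Thus $\tilde f(R_i)=0$ almost surely when $\tilde\phi_i=0$. The sum of $\tilde f(R_i)/\tilde\phi_i$ over the other indices has expectation at most $M(N+1)$. Some ordering therefore satisfies $\tilde f(R_i)\le M(N+1)\tilde\phi_i$ for all $i$. These inequalities can be tested from the Gauss rule, so a finite search finds such an ordering. By (2.1), they imply (4.1). ∎

## 5. A characterization of the optimal delay

Formula (1.2) has a simple informal explanation. Suppose that one step in $\gamma$ uses a Ritz value. To match iteration $k$, a method may need $k$ such values chosen after step $k$, which takes until step $(1+\gamma)k$. The $k/\gamma$ earlier values must also be neutralized, which requires total degree $(1+\chi/\gamma)k$. The two quantities agree when $\gamma=\sqrt\chi$.

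We begin with the lower bound. It uses problems that cannot be distinguished from their first Krylov vectors, as is customary in complexity theory, see, e.g., Nemirovsky [14].

Fix a method $\mathcal M$, a dimension $n$ and a number $z>0$. To a positive measure $\mu$ with at most $n$ atoms, associate the problem with $H=J_\mu\oplus zI$ and $c=\mu(\mathbb R)^{1/2}e_1$. Here $J_\mu$ is the Jacobi matrix of $\mu$, and the second block fills the dimension up to $n$. Let $P_t^\mu$ be the polynomials generated by $\mathcal M$. If $\mu$ has at least $N$ atoms, then $c,Hc,\dots,H^{N-1}c$ are the columns of the Cholesky factor of its $N\times N$ moment matrix, padded with zeros. Consequently,

$$P_{N-1}^\mu\text{ depends only on the moments of orders }0,\dots,2N-2. \tag{5.1}$$

The following lemma shows that a small hidden measure can force the method to choose $N$ new zeros.

**Lemma 5.1.** *Let $\Sigma$ be a spectral set containing $z$. Assume that $\mathcal M$ reaches the value $f_N$ within $h$ steps on every problem with eigenvalues in $\Sigma$. Let $\mu$ have exactly $N$ atoms, all in an open interval $I\subset\Sigma$, and let $\omega\in\mathcal R_N$ vanish at them. Assume that $W=P_{N-1}^\mu$ vanishes at none of them. Let $\nu$ be a positive measure on $\Sigma$ with more than $h$ and at most $n-N$ atoms.*

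*Then there are $t\le h$, a sequence $\delta\downarrow0$, and measures $\mu_\delta$ with $N$ atoms in $I$, such that $P_t^{\mu_\delta+\delta\nu}$ converges to a polynomial $P\in\mathcal R_h$ satisfying*

$$W\omega\text{ divides }P,\qquad \int P^2\lambda^{-1}d\nu\le\int\omega^2\lambda^{-1}d\nu. \tag{5.2}$$

**Proof.** The map from $N$ distinct nodes and $N$ positive weights to the moments of orders $0,\dots,2N-1$ has a nonsingular Jacobian, namely a scaled confluent Vandermonde matrix. For small $\delta$, there is therefore a measure $\mu_\delta$ with $N$ atoms in $I$ such that $\mu_\delta+\delta\nu$ shares these moments with $\mu$. Its nodes and weights tend to those of $\mu$.

Let $\omega_\delta\in\mathcal R_N$ vanish at the atoms of $\mu_\delta$. For the problem $\mu_\delta+\delta\nu$ we have $f_N\le f(\omega_\delta)$. Hence, at some step $t\le h$, the method has a polynomial $R_\delta$ with

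$$\int R_\delta^2\lambda^{-1}d\mu_\delta+\delta\int R_\delta^2\lambda^{-1}d\nu\le\delta\int\omega_\delta^2\lambda^{-1}d\nu. \tag{5.3}$$

Since $\nu$ has more than $h$ atoms, the coefficients of $R_\delta$ are bounded. Pass to a sequence along which $t$ is constant and $R_\delta\to P$. Then (5.3) gives the inequality in (5.2) and shows that $P$ vanishes at the atoms of $\mu$. As $P(0)=1$, it follows that $t\ge N$. By (5.1), $W$ divides every $R_\delta$, and hence $P$. Since $W$ and $\omega$ are coprime, their product divides $P$. ∎

Repeated use of the lemma accumulates unwanted zeros near a point of our choice. We state the result for two spectral sets, since this also measures the cost of not knowing which of them applies.

**Theorem 5.1.** *Let $\Sigma'\subset\Sigma$ be spectral sets, let $z\in\Sigma'$, and let $\mathcal M$ be a gradient method with $D(\mathcal M,\Sigma)<\infty$. Then $D(\mathcal M,\Sigma')\ge2$ and*

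$$\bigl(D(\mathcal M,\Sigma')-1\bigr)\bigl(D(\mathcal M,\Sigma)-1\bigr)\ge\chi(z,\Sigma).$$

**Proof.** Scale so that $\max\Sigma=1$. Let $D',D>1$ and $C\ge0$ be such that (2.2) holds with $(D',C)$ on $\Sigma'$ and with $(D,C)$ on $\Sigma$. Put

$$N_0=1,\qquad N_{s+1}=\lfloor D'N_s+C\rfloor+1,\qquad j_s=\sum_{l<s}N_l .$$

Fix $S\ge1$ and let $h=\lfloor DN_S+C\rfloor$. Let $X$ consist of the $h+1$ Chebyshev nodes of each interval of $\Sigma$, and fix $n\ge2N_S+|X|$. Let $I\subset\Sigma'$ be an open interval.

We claim that for $s=0,\dots,S$ there is a measure $\mu^{(s)}$ with exactly $N_s$ atoms, all in $I\setminus X$, such that $P_{N_s-1}^{\mu^{(s)}}$ has at least $j_s$ zeros in $I$ and vanishes at no atom. Zeros are counted with multiplicity. For $s=0$, take any single atom in $I\setminus X$.

Given $\mu^{(s)}$, apply Lemma 5.1 on $\Sigma'$, with step bound $N_{s+1}-1$ and any $\nu$ having $N_{s+1}$ atoms in $I$. The limit polynomial has at least $j_s+N_s=j_{s+1}$ zeros in $I$. The polynomials converging to it have only real zeros, so by Hurwitz's theorem they eventually have at least $j_{s+1}$ zeros in $I$. Fix one of the corresponding measures $\mu_\delta+\delta\nu$, and replace it by its $N_{s+1}$-point Gauss rule. The nodes lie in $I$, and by (5.1) the first $N_{s+1}-1$ steps are unchanged.

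Now increase the last diagonal entry of the Jacobi matrix slightly. This preserves the moments up to order $2N_{s+1}-2$, and hence the same steps. It strictly increases every node, since all eigenvectors of a Jacobi matrix have nonzero last components. For all but finitely many small increments, the nodes avoid both $X$ and the zeros already chosen. This proves the claim.

Next, apply Lemma 5.1 on $\Sigma$ to $\mu^{(S)}$, with step bound $h$ and

$$\nu=\sum_{y\in X}y\,\omega(y)^{-2}\delta_y .$$

The polynomial $F=P/\omega$ belongs to $\mathcal R_{h-N_S}$, has at least $j_S$ zeros in $I$, and satisfies $\sum_{y\in X}F(y)^2\le|X|$. The Lebesgue constant of Chebyshev interpolation grows logarithmically. Hence $\|F\|_\Sigma\le C_1h$, where $C_1$ depends only on $\Sigma$.

Let both endpoints of $I$ tend to $z$, with $S$ fixed. A subsequence of the polynomials $F$ converges to a member of $\mathcal R_{h-N_S}$ that obeys the same bound and has a zero of order at least $j_S$ at $z$. Multiplication by $O(\log h)$ factors $1-\lambda$ makes it admissible. Therefore

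$$\chi(z,\Sigma)\le\frac{h-N_S+O(\log h)}{j_S}.$$

As $S\to\infty$, we have $h/N_S\to D$ and $j_S/N_S\to1/(D'-1)$. Thus $\chi(z,\Sigma)\le(D-1)(D'-1)$.

The case $\Sigma=\Sigma'$, $D=D'$ shows that $D(\mathcal M,\Sigma')\ge2$. We may therefore let $D'$ and $D$ decrease to the two delays, which completes the proof. ∎

We now construct a method that attains this bound. It slows down only when smaller Ritz values appear, and so it needs no lower eigenvalue bound.

**Theorem 5.2.** *For every $\Omega$ as in Section 3, there is a gradient method with positive step lengths, depending only on $\Omega$, with the following property. For each $\sigma\in(0,1)$ and each $D>1+\sqrt{\chi(\Omega_\sigma)}$, there is a constant $C$ such that*

$$f(P_t)\le f_k\qquad\text{for all }k\ge0\text{ and }t\ge Dk+C$$

*on every problem with eigenvalues in $\Omega_\sigma$.*

**Proof.** We first define a basic method that achieves the bound up to a factor $e^{o(t)}$, and then remove this factor.

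*The basic method.* Take one step of length one, and then proceed in rounds $p=1,2,\dots$. Let $t_p$ be the number of steps taken before round $p$. At the start of that round, the Gauss rule of order $t_p$ is known. Let $\sigma_p$ be its smallest node, and put $\gamma_p=\sqrt{\chi(\Omega_{\sigma_p})}$. With $\gamma=\sqrt{\chi(\Omega_\sigma)}$, we have

$$1\le\gamma_1\le\gamma_2\le\dots\le\gamma .$$

Round $p$ consists of $p$ *Ritz steps*, whose factors have product $W_p$, followed by $\lceil(\gamma_p-1)p\rceil$ *repair steps*.

*Window $i$* consists of the first $t_i$ Ritz steps taken from the start of round $i$ onward. At the start of round $p$, apply Lemma 4.1 to the incomplete windows $i\le p$, with

$$N=t_p,\qquad k_i=t_i,\qquad U_i=W_i\cdots W_{p-1},$$

where $U_p=1$. The zeros of $W_p$ are the first $p$ terms of the resulting sequence, used in that order. They lie in $[\sigma_p,1]$, and at most $G$ of them lie outside $\Omega$.

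Next, consider the residual polynomials $A$ with all zeros in $[\sigma_p,1]$, with $\|A\|_\Omega\le1$, and with

$$\deg A=\lceil(\gamma_p-1)p\rceil+\lfloor(\gamma_p-1)\gamma_pp\rfloor. \tag{5.4}$$

They form a nonempty compact set. Let $A_p$ minimize $\|W_pA\|_\Omega$ over this set, with ties broken by a fixed rule. Append the zeros of $A_p$ to a queue. Each repair step uses and removes the oldest zero in the queue. By (5.4), a zero is always available.

*Estimates for one round and one window.* Fix an integer $K\ge1/\sigma$. All implied constants below depend only on $\Omega$ and $K$. Every linear factor used by the method is bounded by $K$ on $\Omega$. The degree in (5.4) is at least $\lfloor(\gamma_p^2-1)p\rfloor$. Hence Lemma 3.2, with extra factors $1-\lambda$ if needed, gives

$$\|W_pA_p\|_\Omega\le e^{\eta_K(p)}. \tag{5.5}$$

If window $i$ remains incomplete after round $p\ge i$, then (4.1) gives

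$$\phi_{t_i}(W_i\cdots W_p)\le p(t_p+1)\,\phi_{t_i}(W_i\cdots W_{p-1}).$$

If it is completed in round $p$, the same right-hand side bounds $f(Z_i)$, where $Z_i$ is the product of its $t_i$ factors. A window that is complete after round $q$ therefore satisfies

$$f(Z_i)\le\bigl(q(t_q+1)\bigr)^qf_{t_i}. \tag{5.6}$$

*The estimate at step $t$.* Let $t_{q+1}\le t<t_{q+2}$ with $q\ge1$, so that $q\le\sqrt{2t}$. Let $i$ be the largest index of a window that is complete after round $q$. It exists because window 1 is completed in round 1. Put $L=i+(i+1)+\dots+q$. Since window $i$ is complete and window $i+1$ is not,

$$t_i\le L<i+t_{i+1}=t_i+O(q). \tag{5.7}$$

It follows that

$$t\le t_i+\gamma L+O(q)\le(1+\gamma)t_i+O(\sqrt t). \tag{5.8}$$

We also have $L\ge t_i\ge\sum_{p<i}\gamma_pp$. As $\gamma_p$ is nondecreasing, the number of repair steps in rounds $1,\dots,q$ is at least

$$\sum_{p<i}\lceil(\gamma_p-1)p\rceil+(\gamma_i-1)L\ \ge\ \sum_{p<i}\Bigl(\lceil(\gamma_p-1)p\rceil+(\gamma_p-1)\gamma_pp\Bigr)\ \ge\ \sum_{p<i}\deg A_p .$$

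All zeros of $A_1,\dots,A_{i-1}$ have thus been used by the end of round $q$.

Consequently, $P_t$ is the product of $Z_i$, the polynomials $W_pA_p$ with $p<i$, some further complete polynomials $A_p$, and $O(q)$ linear factors. These last factors come from the first step, the $L-t_i$ Ritz steps following window $i$, at most one partly used $A_p$, and round $q+1$. By (5.5), (5.6) and $\|A_p\|_\Omega\le1$,

$$f(P_t)\le\exp\Bigl(2\sum_{p\le q}\eta_K(p)+O(q\log t)\Bigr)f_{t_i}\le e^{r_K(t)}f_{t_i}, \tag{5.9}$$

where $r_K(t)=o(t)$ is a nonnegative function depending only on $\Omega$ and $K$.

*Removal of the factor.* By a diagonal argument, there is a nondecreasing integer sequence $d(t)\ge0$, with $d(t)=o(t)$, such that for each integer $K\ge2$ we have $d(t)\ge Kr_K(t)$ for all large $t$. Run the basic method, but insert steps of length one so that $d(t)$ of them precede basic step $t$. The basic step lengths depend only on moments that are still available, and they are left unchanged.

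After $T$ steps in total, $t=T-o(T)$ basic steps have been taken. The inserted factors multiply the bound (5.9) by at most $(1-1/K)^{2d(t)}$. For large $T$, the value is therefore at most $f_{t_i}$, and (5.8) gives $t_i\ge T/D$. The threshold for $T$ depends only on $\Omega$, $\sigma$ and $D$. Taking $C$ to be this threshold proves the theorem. ∎

The two theorems combine into the characterization announced in the introduction.

**Corollary 5.1.** *For every spectral set $\Sigma$,*

$$D(\Sigma)=1+\sqrt{\chi(\Sigma)} .$$

*One method attains the optimal delay simultaneously on all spectral sets of the form $\Sigma\cap[\sigma,\infty)$. Moreover, $D(\Sigma)=2$ if and only if $\max\Sigma\le2\min\Sigma$.*

**Proof.** For the lower bound, use Theorem 5.1 with $\Sigma'=\Sigma$ and take the supremum over $z$. For the upper bound and simultaneous attainment, scale so that $\max\Sigma=1$ and use Theorem 5.2 with $\Omega=\Sigma$. The last claim follows from Lemma 3.1(b). ∎

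## 6. Relationship to the eigenvalue distribution

We first consider one interval. Put $\chi_0(\kappa)=\chi(1,[1,\kappa])$, which is nondecreasing in $\kappa$. Lemma 3.1(a) and scaling give $\chi(z,[1,\kappa])=\chi_0(\kappa/z)$, so that $\chi([1,\kappa])=\chi_0(\kappa)$.

Polynomials with a zero of high order at an endpoint are known as incomplete polynomials. Their growth was determined by Kemperman and Lorentz [11] and Saff and Varga [15]. We derive the form that we need.

**Theorem 6.1.** *If $1<\kappa\le2$, then $\chi_0(\kappa)=1$. If $\kappa>2$, then $\chi_0(\kappa)=1/\theta_*$, where $\theta_*$ is the unique zero in $(0,1)$ of*

$$\Psi(\theta)=\log\frac{1+u}{1-u}-\theta\log\frac{u+\theta}{u-\theta},\qquad u=\sqrt{\theta^2+\frac{1-\theta^2}{\kappa}} .$$

*As $\kappa\to\infty$, $\chi_0(\kappa)\sim\sqrt\kappa/s_*$, where $s_*=1.5088\ldots$ is the positive solution of $\sqrt{1+s^2}=s\operatorname{arsinh}s$.*

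**Proof.** The first claim is contained in Lemma 3.1(b). Let $\kappa>2$ and put $x=(\lambda-1)/(\kappa-1)$, so that $\lambda=0$ corresponds to $x_0=-1/(\kappa-1)$. For $m\ge j$, define

$$Y_{m,j}(x)=x^jP_{m-j}^{(0,2j)}(2x-1)=\sum_{l=0}^{m-j}\binom{m-j}{l}\binom{m+j}{l}(x-1)^lx^{m-l},$$

where $P_{m-j}^{(0,2j)}$ is a Jacobi polynomial. For fixed $j$, these polynomials are orthogonal in $L^2(0,1)$, with squared norms $1/(2m+1)$, see [18, Section 4.3]. Expansion in Legendre polynomials then gives $\|Y_{m,j}\|_{[0,1]}\le m+1$.

At $x_0$, all terms of the sum have the same sign. Let $E(v)=-v\log v-(1-v)\log(1-v)$. The bounds $e^{rE(l/r)}/(r+1)\le\binom rl\le e^{rE(l/r)}$ show that, for fixed $\theta=j/m<1$, the quantity $m^{-1}\log|Y_{m,j}(x_0)|$ tends to

$$\max_{0\le y\le1-\theta}\Bigl\{(1-\theta)E\Bigl(\frac y{1-\theta}\Bigr)+(1+\theta)E\Bigl(\frac y{1+\theta}\Bigr)+y\log\kappa\Bigr\}-\log(\kappa-1).$$

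The maximizer satisfies $\kappa(1-\theta-y)(1+\theta-y)=y^2$, so $y=(1-\theta^2)/(1+u)$. Substitution shows that the limit is $\Psi(\theta)$. With the continuous extension $\Psi(1)=-\log(\kappa-1)$, the same bounds give

$$|Y_{m,j}(x_0)|\le(m+1)e^{m\Psi(j/m)},\qquad 1\le j\le m. \tag{6.1}$$

We have $\Psi(0)>0>\Psi(1)$ and $\Psi'(\theta)=-\log\frac{u+\theta}{u-\theta}<0$ on $(0,1)$. Thus $\theta_*$ exists and is unique.

If $\theta=j/m<\theta_*$ is fixed and $m$ is large, then $Y_{m,j}/Y_{m,j}(x_0)$ is admissible. Hence $\chi_0(\kappa)\le1/\theta_*$.

Conversely, suppose that an admissible $F$ has degree $m$ and a zero of order $j$ at $\lambda=1$, with $j/m>\theta_*$. Expand $F$ in $Y_{j,j},\dots,Y_{m,j}$. The coefficients have modulus at most $\sqrt{2m+1}$. Evaluation at $x_0$, using (6.1) and the monotonicity of $\Psi$, gives

$$1\le(m+1)^2\sqrt{2m+1}\;e^{j\Psi(j/m)} .$$

Since $\Psi(j/m)<0$, this fails when $F$ is replaced by a high power of itself. Hence $\chi_0(\kappa)\ge1/\theta_*$.

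Finally, for fixed $s>0$, $\sqrt\kappa\,\Psi(s/\sqrt\kappa)$ tends to $2(\sqrt{1+s^2}-s\operatorname{arsinh}s)$. This function is strictly decreasing and vanishes at $s_*$. Therefore $\sqrt\kappa\,\theta_*\to s_*$. ∎

The number $1/s_*=0.6627\ldots$ is the Laplace limit constant. We obtain $D([1,\kappa])\sim0.814\ldots\kappa^{1/4}$. Table 1 gives some values.

| $\kappa$ | $(1,2]$ | $10$ | $10^2$ | $10^4$ |
|---|---|---|---|---|
| $\chi_0(\kappa)$ | 1 | 2.107 | 6.631 | 66.27 |
| $D([1,\kappa])$ | 2 | 2.451 | 3.575 | 9.141 |

Table 1: Cost per unwanted zero and optimal delay for an interval, rounded to four digits.

The optimal delay depends only on $\kappa$, but it matters which end of the interval the method knows.

**Corollary 6.1.** *(a) There is one gradient method whose delay on $[1/\kappa,1]$ equals the optimal value $1+\sqrt{\chi_0(\kappa)}$ for every $\kappa>1$.*

*(b) For every gradient method $\mathcal M$, there is $c_{\mathcal M}>0$ such that $D(\mathcal M,[1,\kappa])\ge c_{\mathcal M}\sqrt\kappa$ for all $\kappa\ge2$.*

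**Proof.** For (a), use Theorem 5.2 with $\Omega=(0,1]$, together with Corollary 5.1. In (b), there is nothing to prove when the delay is infinite. Otherwise, Theorem 5.1 with $\Sigma'=[1,2]$ and $z=1$ gives

$$D(\mathcal M,[1,\kappa])\ge1+\frac{\chi_0(\kappa)}{D(\mathcal M,[1,2])-1},$$

and Theorem 6.1 completes the proof. ∎

We turn to the setting of [6], with one set of large and one set of small eigenvalues.

**Theorem 6.2.** *Fix $a,b>1$, let $\Sigma_\epsilon=[\epsilon/a,\epsilon]\cup[1,b]$, and put $g=\log\frac{\sqrt b+1}{\sqrt b-1}$. As $\epsilon\to0$,*

$$\chi(\Sigma_\epsilon)\sim\chi(\epsilon/a,\Sigma_\epsilon)\sim\frac{\chi_0(a)}{g}\log\frac1\epsilon,\qquad D(\Sigma_\epsilon)\sim\Bigl(\frac{\chi_0(a)}{g}\log\frac1\epsilon\Bigr)^{1/2}.$$

**Proof.** We use the fact that the least norm on $[1,b]$ in $\mathcal R_m$ is $1/\cosh(gm)$. It is attained by a scaled Chebyshev polynomial, which is bounded by one on $[0,1]$.

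For $z\in[1,b]$, Lemma 3.1(a) gives $\chi(z,\Sigma_\epsilon)\le\chi_0(b)$. For $z\in[\epsilon/a,\epsilon]$, take $F$ admissible for $(1,[1,a])$, with degree $m$, order $j$ at $1$, and zeros in $[1,a]$. Then $F(\lambda/z)$ is bounded by one on $[0,\epsilon]$ and by $(ab/\epsilon)^m$ on $[1,b]$. Its product with the Chebyshev polynomial of degree $\lceil(m\log(ab/\epsilon)+\log2)/g\rceil$ is admissible for $(z,\Sigma_\epsilon)$. Since $m/j$ can be arbitrarily close to $\chi_0(a)$, this proves the asymptotic upper bound on $\chi(\Sigma_\epsilon)$.

For the lower bound, put $R=\log^2(1/\epsilon)$, with $\epsilon$ so small that $R\ge2$ and $R\epsilon<1/2$. Let $F$ be admissible for $(\epsilon/a,\Sigma_\epsilon)$, with degree $m$, order $j$ at $\epsilon/a$, and zeros in $[\epsilon/a,b]$. Factor it into residual polynomials $F=F_1F_2$, where $F_1$ has the $m_1$ zeros not exceeding $R\epsilon$. On $[1,b]$ we have $|F_1|\ge(1/(R\epsilon)-1)^{m_1}$, while $\|F_2\|_{[1,b]}\ge e^{-gm}$. Hence

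$$m_1\le\frac{gm}{\log(1/(R\epsilon)-1)}. \tag{6.2}$$

On $[\epsilon/a,\epsilon]$ we have $F_2\ge(1-1/R)^m\ge e^{-2m/R}$ and $0\le1-\lambda/\epsilon\le e^{-1/a}$. Thus $F_1\cdot(1-\lambda/\epsilon)^{\lceil2am/R\rceil}$ is admissible for this interval, and

$$\chi_0(a)\,j\le m_1+2am/R+1 .$$

Applying this to high powers of $F$ removes the last term. Together with (6.2), it gives

$$\frac mj\ge\chi_0(a)\Bigl(\frac{g}{\log(1/(R\epsilon)-1)}+\frac{2a}{R}\Bigr)^{-1}\sim\frac{\chi_0(a)}g\log\frac1\epsilon .$$

The statement on $D(\Sigma_\epsilon)$ follows from Corollary 5.1. ∎

By Corollary 5.1, an optimal method for $\Sigma_\epsilon$ can also be optimal for the large eigenvalues alone. Its delay on $[1,b]$ is then $1+\sqrt{\chi_0(b)}$, independently of $\epsilon$. In contrast, suppose that the delay on the small eigenvalues alone is kept bounded as $\epsilon\to0$. Theorems 5.1 and 6.2 then force a delay on $\Sigma_\epsilon$ of order at least $\log(1/\epsilon)$, the square of the optimal order.

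## 7. Summary and discussion

For eigenvalues in a spectral set $\Sigma$, the optimal delay of a deterministic gradient method relative to the conjugate-gradient method is exactly $1+\sqrt{\chi(\Sigma)}$. It balances the time spent waiting for accurate Ritz values against the time spent neutralizing those chosen too early. An optimal method can allow for smaller eigenvalues without increasing its delay when they are absent. In general, it cannot do the same for larger ones.

The results concern iteration counts in exact arithmetic. We have not estimated the additive constant in Theorem 5.2, and we have not counted the work needed to choose the steps. The problems in the lower bound have initial components of very different magnitudes and involve very small tolerances. It remains open whether a rule with bounded memory can approach the optimal delay, and whether randomization can improve on it in expectation.
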